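\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\mcA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
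\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A Staircase Threshold for Gradient Coding\\ on the Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training a large model usually means splitting gradient computations among many machines, some of which respond late. Gradient codes compensate by giving each task to several machines. In the stochastic block code of Charles and Papailiopoulos, every machine receives an independent random set of tasks and returns their sum, which yields an approximate gradient. We ask whether a machine that knows only its own tasks has anything better to send. The answer is governed by an explicit integer $m$ determined by the block model. If more than a $1/m$ fraction of the machines respond, a simple rule makes the error exponentially small in a power of the load, and zero for polynomial loads. If fewer respond, no choice of real coefficients improves on plain sums by more than a constant factor, even under optimal decoding. For Bernoulli placements of $k$ tasks, the fraction of stragglers that can be tolerated exactly is therefore a staircase $0,\frac12,\frac23,\ldots$, with jumps at loads $k^{1/2},k^{2/3},\ldots$, which we locate up to logarithmic factors. We also show that communities that move a code to a higher step can be recovered in polynomial time.
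\end{abstract}

\section{Introduction}

Large machine learning problems are commonly solved by dividing each gradient computation among many compute nodes. A synchronous iteration then lasts as long as its slowest node, and a few slow nodes, called {\it stragglers}, can cancel much of the benefit of parallelism \cite{dean}.

Gradient coding \cite{tandon} replicates tasks so that the master node can proceed without the stragglers. Approximate gradient codes accept some error in return for a smaller load. They have been built from expanders \cite{raviv,glasgow}, block designs \cite{kadhe}, and sparse random matrices \cite{cpe,wang,demichele,jiang}. Charles and Papailiopoulos \cite{sbc} introduced the {\it stochastic block code} (SBC), in which tasks and nodes are divided into blocks, and a node receives each task independently, with probability $p$ inside its block and $q$ outside. The case $p=1$, $q=0$ is the fractional repetition code (FRC) of \cite{tandon}, and the case $p=q$ is the Bernoulli gradient code (BGC) of \cite{cpe}.

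An SBC requires no coordination, since each node can draw its own tasks and add up the results. It is also less accurate than an FRC. Under random stragglers, the error of an FRC decays exponentially in the load. The guarantee for BGCs in \cite{cpe} is only inversely proportional to the load, and the vanishing error bounds in \cite{sbc} for codes near an FRC require $1-p\le k^{-2}$, where $k$ is the number of tasks.

This loss could be caused by the random placement of the tasks, or by the decision to send their sum. Earlier results do not separate the two. The lower bounds of \cite{raviv,wang,munim} come from tasks that lose their nodes, an event whose probability under random stragglers is exponentially small in the load. A stronger bound in \cite{glasgow} applies only to decoders with fixed coefficients. The optimal exact code for an arbitrary placement is known \cite{jahani}, but only for worst-case stragglers and centrally chosen coefficients.

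We therefore ask the following question. {\it If tasks are placed by a stochastic block model and each node sees only its own tasks, when can any linear message do better than the plain sum?} To our knowledge, this question has not been studied.

\subsection{Our Contributions}

We show that there is a sharp threshold. Let $m$ be the largest integer for which $m$ given tasks of one block have, on average, at least one node in common. Under mild conditions on the parameters, the following holds. If more than a $1/m$ fraction of the nodes respond, then sending random combinations of batch sums gives a negligible error, which is zero with high probability for polynomial loads. If less than a $1/m$ fraction respond, then plain sums are optimal up to a constant factor.

The second statement is our main result. It allows arbitrary real coefficients, a different rule at every node, shared randomness, and optimal decoding. For example, suppose that $40\%$ of the nodes of a BGC straggle. A load of order $\sqrt{k\ln k}$ suffices for exact recovery, while at load $\sqrt{k}/\ln^4k$ no rule improves on the order of the error of plain sums.

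The threshold also tells us when the communities of an SBC are useful. The condition is the log-density criterion from the study of planted dense subgraphs. For polynomial-size blocks and a constant fraction of stragglers, we show that useful communities cannot be hidden from a polynomial-time adversary.

\section{Preliminaries}

Vectors and matrices are written in bold, and $[k]=\{1,\ldots,k\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\ones$ for the all ones vector, and $\circ$ for the entrywise product. The restriction of $\vx$ to a set $S$ is $\vx_S$, and $\mA_{S,S'}$ is a submatrix. We write $\dist(\vx,U)$ for the distance from $\vx$ to a subspace $U$.

There are $k$ tasks $f_1,\ldots,f_k$, typically the gradients of a loss on $k$ pieces of data, and the master wants $f=\sum_i f_i$. There are also $k$ nodes. We split $[k]$ into blocks of size $s$, which index both tasks and nodes. Given $0\le q\le p<1$, let $p_{ij}=p$ if $i$ and $j$ share a block and $p_{ij}=q$ otherwise. Node $j$ holds a set $N_j$ of tasks, where the events $i\in N_j$ are independent and have probabilities $p_{ij}$. We call $(N_j)_{j\in[k]}$ the {\it placement}.

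For $x\ge1$, define
$$\Lambda(x)=\sum_{i}p_{ij}^x=sp^x+(k-s)q^x .$$
The {\it load} $d=\Lambda(1)$ is the expected size of $N_j$, and we assume $d>1$. For an integer $m\le s$, $\Lambda(m)$ is the expected number of nodes that hold $m$ given tasks of one block. We define the {\it depth} $M>1$ of the placement by $\Lambda(M)=1$.

Since $\Lambda(x+y)\le p^y\Lambda(x)$ for $y\ge0$, and $p^M\le1/s$, we have
\begin{equation}\label{eq:lambda}
\begin{aligned}
\Lambda(x)&\ge s^{1-x/M}\quad\text{for }x\le M,\\
\Lambda(x)&\le s^{1-x/M}\quad\text{for }x\ge M,\\
M&\le 1+\ln d/\ln(1/p).
\end{aligned}
\end{equation}
Also, $\Lambda(x)$ is within a factor $2$ of $\max\{sp^x,kq^x\}$. Hence, as $s\to\infty$,
\begin{equation}\label{eq:depth}
M=(1+o(1))\max\left\{\frac{\ln s}{\ln(1/p)},\frac{\ln k}{\ln(1/q)}\right\}.
\end{equation}

\subsection{Gradient Codes}

Node $j$ sends $y_j=\sum_i\mG_{i,j}f_i$, where the $j$th column $\vg_j$ of the matrix $\mG\in\RR^{k\times k}$ is supported in $N_j$.

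\begin{definition}
A {\it local rule} sets $\vg_j=\phi_j(N_j,\omega)$. Here $\phi_1,\ldots,\phi_k$ are arbitrary measurable functions with $\supp\phi_j(N,\omega)\subseteq N$, and $\omega$ is a shared random seed that is independent of the placement and of the stragglers.
\end{definition}

A local rule may depend on the blocks, on $p$ and $q$, and on the number of stragglers. It may not depend on which nodes straggle or on which tasks the other nodes hold.

The master knows $\mG$ and hears from a set $T$ of $r=\rho k\ge1$ nodes. Unless stated otherwise, $T$ is uniformly random and independent of the placement. The master picks $\vv$ supported in $T$ and outputs $\sum_jv_jy_j$. As in \cite{sbc}, the error is $\err(\vv)=\|\mG\vv-\ones\|^2$. The error of optimal decoding is
$$\err(T)=\min_{\supp\vv\subseteq T}\err(\vv).$$
It vanishes exactly when the master can recover $f$ for all values of the tasks.

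\section{Gradient Coding Methods}

We first recall two known ways to encode on this placement.

\subsection{Plain Sums}

The SBC of \cite{sbc} takes $\vg_j$ to be the indicator vector of $N_j$, which is a local rule. Let $Z_i$ count the nodes of $T$ that hold task $i$. Then $\EE Z_i=\rho d$ and $\EE Z_i(Z_i-1)\le(\rho d)^2$. Setting $v_j=1/(1+\rho d)$ on $T$, a variant of the decoder in \cite{cpe}, gives
\begin{equation}\label{eq:plain}
\EE\err(T)\le\sum_i\EE\Big(\frac{Z_i}{1+\rho d}-1\Big)^2\le\frac{k}{1+\rho d}.
\end{equation}

\subsection{Polynomial Codes}

Suppose that every task is held by at least $d_{\min}$ nodes. Jahani-Nezhad and Maddah-Ali \cite{jahani} use polynomial interpolation to recover $f$ despite any $d_{\min}-1$ stragglers, which is optimal in the worst case. Their rule is not local, since the coefficient of a task depends on all the nodes that hold it. Moreover, their guarantee covers a constant fraction of stragglers only when the load is linear in $k$.

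\section{Batched Stochastic Block Codes}

With $r<k$ messages, the master cannot solve for the individual tasks. We reduce the number of unknowns by grouping the tasks into batches that are fixed in advance. A node uses a batch only if it happens to hold all of it.

Fix a batch size $m$. If $sp^m\ge kq^m$, we call each block a {\it zone}. Otherwise, $[k]$ is the only zone. The tasks of a zone of size $n$ are split into $\lceil n/m\rceil$ batches of size at most $m$. If $B$ is a batch in the zone of node $j$ and $B\subseteq N_j$, the node draws an independent standard Gaussian $c_{B,j}$. Otherwise $c_{B,j}=0$. It then sends
$$y_j=\sum_Bc_{B,j}\sum_{i\in B}f_i .$$
We call this local rule the {\it batched SBC}.

Both ingredients are familiar. Batches appear in \cite{li,wang,glasgow}, where the placement is designed around them. Random coefficients on a random support, analyzed through matchings, are the basis of decentralized erasure codes \cite{dimakis}. On a random placement the batched rule may discard almost all of a node's tasks. We will see that it nevertheless has the best possible threshold.

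\subsection{Decoding}

The master solves one linear system per zone, as in Algorithm~\ref{alg:decode}. The resulting error $\err(\vv)$ is the number of tasks in the zones whose system has no solution.

\begin{algorithm}{\small
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{The set $T$ and the coefficients $c_{B,j}$ for $j\in T$.}
\Output{A vector $\vv$ supported in $T$.}
$\vv=\mathbf{0}$\;
\For{each zone $S$}{
  Form the equations $\sum_{j\in T\cap S}c_{B,j}u_j=1$, one for each batch $B\subseteq S$\;
  \If{they have a solution $\vu$}{$\vv_{T\cap S}=\vu$\;}
}
return $\vv$\;
\caption{Batch decoding.}\label{alg:decode}
}
\end{algorithm}

\subsection{Random Stragglers}

Batch decoding succeeds once there are more messages than batches and each batch is held by enough nodes.

\begin{theorem}\label{thm:upper}
Let $\eta\in(0,1)$ and $c=\eta^2/512$. Suppose that $\rho m\ge1+\eta$ and $c\rho\Lambda(m)\ge\ln(2+d)$. For the batched SBC with batch decoding, both $\EE\err(\vv)$ and $\PP(\err(\vv)\neq0)$ are at most
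$$k\exp(-c\rho\Lambda(m)).$$
\end{theorem}

Proofs are given in the appendix. Our main theorem is a converse. If batches of size $m+1$ are too rare to use, and there are too few messages for batches of size $m$, then no local rule improves on the order of \eqref{eq:plain}.

\begin{theorem}\label{thm:lower}
Fix $\eta\in(0,1)$ and let $d\to\infty$. Suppose that the positive integer $m$ satisfies one of the following.
\begin{enumerate}
\item[(a)] $m$ is fixed and $\Lambda(m+1)\le(\ln d)^{-4m-2}$.
\item[(b)] $m=\lfloor M\rfloor\to\infty$, $p$ is bounded away from $1$, and $d\le s^{O(1)}$.
\end{enumerate}
There is a constant $C$ such that, if $\rho m\le1-\eta$, then for every local rule and every $x\ge0$,
$$\PP\left(\err(T)\le\frac{xk}{1+\rho d}\right)\le Cx+o(1).$$
Neither $C$ nor the $o(1)$ term depends on the rule, on $\rho$, or on $x$.
\end{theorem}

Taking $x=0$ shows that exact recovery has probability $o(1)$. Taking $x=1/(2C)$ shows that the expected error is $\Omega(k/(1+\rho d))$. Together, the two theorems identify the threshold.

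\begin{cor}\label{cor:main}
Suppose that $d\to\infty$, $d\le s^{O(1)}$, $p$ is bounded away from $1$, and $M$ tends to infinity or to a limit that is not an integer. Fix $\eta\in(0,1)$.
\begin{enumerate}
\item If $\rho\ge(1+\eta)/\lfloor M\rfloor$, then some batched SBC has $\EE\err(T)\le k\exp(-d^{\Omega(1)})$. If also $\ln d/\ln\ln k\to\infty$, it recovers $f$ exactly with probability $1-o(1)$.
\item If $\rho\le(1-\eta)/\lfloor M\rfloor$, then the infimum of $\EE\err(T)$ over all local rules is $\Theta(k/(1+\rho d))$, and plain sums attain this order.
\end{enumerate}
\end{cor}

For $p=q$, we can instead fix $\rho$ and find the critical load up to logarithmic factors.

\begin{cor}\label{cor:bgc}
Let $p=q=d/k$ with $d\to\infty$. Fix $\rho\in(0,1)$ such that $1/\rho$ is not an integer, and let $m=\lceil1/\rho\rceil$. If $d\ge C_\rho k^{1-1/m}(\ln k)^{1/m}$ for a suitable constant $C_\rho$, then a local rule recovers $f$ exactly with probability $1-o(1)$. If $d\le k^{1-1/m}/\ln^4k$, then every local rule has $\EE\err(T)=\Omega(k/d)$.
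\end{cor}

We briefly explain why Theorem~\ref{thm:lower} holds. If the error is small, each contribution $v_j\vg_j$ is close to the span of $\ones$ and the other received columns. This span has dimension below $k/m$, and locality makes it independent of $N_j$. By a lemma of Cohen et al.\ \cite{cohen}, we can shrink some coordinates, leaving a constant fraction untouched, so that no coordinate carries a $1/m$ share of the squared norm of any vector in the span. To support a vector near the rescaled span, $N_j$ must then essentially contain $m+1$ strongly correlated coordinates. This has probability about $\Lambda(m+1)$, which is where the integer part of $M$ comes from. The contributions are therefore too small on the untouched coordinates to add up to $\ones$.

\subsection{Adversarial Stragglers}

An adversary who knows the blocks can remove them whole. This motivated the proposal in \cite{sbc} to choose $p$ and $q$ so that community detection is hard. We can now ask whether blocks that are hidden can still be useful.

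Let $M_0$ be the depth of the BGC with the same load, so that $k(d/k)^{M_0}=1$. Convexity gives $M\ge M_0$, so blocks never make the threshold worse. By \eqref{eq:depth}, the blocks determine the depth when
$$p>q^{\ln s/\ln k}.$$
This is the log-density criterion of Bhaskara et al.\ \cite{bhaskara}. For $s\le\sqrt k$, it also agrees up to logarithmic factors with the threshold for efficient community recovery proposed by Chin et al.\ \cite{chin} and supported by Carpentier et al.\ \cite{carpentier}. In the range we need, counting common neighbors is enough to recover the blocks.

\begin{theorem}\label{thm:detect}
Fix $m\ge2$ and let $k\to\infty$. Suppose that $\Lambda(m)/\ln k\to\infty$ and $k(d/k)^m\le1$. Given $s,p,q$ and the placement with tasks and nodes relabeled arbitrarily, an algorithm running in time $O(k^{m+1})$ finds the partition of the nodes into blocks with probability $1-o(1)$.
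\end{theorem}

Suppose that $s=k^{\Omega(1)}$ and that $M$ and $M_0$ have finite limits that are not integers. By Corollary~\ref{cor:main}, the blocks improve the threshold exactly when $\lfloor M\rfloor>\lfloor M_0\rfloor$. In that case, \eqref{eq:lambda} shows that Theorem~\ref{thm:detect} applies with $m=\lfloor M\rfloor$, so an efficient adversary can find them.

\section{Examples}

We now evaluate the threshold in three settings. All values come from the theorems above.

First, consider a BGC with load $d=k^\beta$, which has depth $1/(1-\beta)$. Table~\ref{tab:bgc} gives the resulting staircase. Raising the load from $k^{0.51}$ to $k^{0.66}$ leaves the threshold unchanged.

\begin{table}[h]
\centering
\caption{Critical fraction of random stragglers for exact recovery by a local rule, for a Bernoulli placement with load $k^\beta$.}\label{tab:bgc}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cccc}
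$\beta$ & $(0,\frac12)$ & $(\frac12,\frac23)$ & $(\frac23,\frac34)$ & $(\frac34,\frac45)$\\\hline
$1-1/\lfloor M\rfloor$ & $0$ & $1/2$ & $2/3$ & $3/4$
\end{tabular}
\end{table}

Next, fix $p\in(0,1)$ and choose $q$ so that $d=s$, as in the experiments of \cite{sbc}. If $s\to\infty$ and $s=o(k)$, the critical value of $\rho$ is $(1+o(1))\ln(1/p)/\ln s$. For any fixed $\rho$, Theorem~\ref{thm:upper} gives expected error $ke^{-\Omega(s)}$. A load of $O(\ln k)$ then suffices for exact recovery, as it does for FRCs.

Finally, take $s=k^{1/4}$, $p=k^{-1/14}$ and $q=k^{-3/5}$. Then $d\sim k^{2/5}$, and almost all tasks of a node lie outside its block. The signal-to-noise ratio $s^2(p-q)^2/d$ discussed in \cite{sbc} tends to $0$. Nevertheless, $M\to7/2$ while $M_0\to5/3$. The blocks raise the critical fraction of stragglers from $0$ to $2/3$, and they can be recovered exactly in polynomial time.

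\section{Conclusion}

We determined when the nodes of a stochastic block code can improve on plain sums without coordinating. Above the threshold $1/\lfloor M\rfloor$, batching essentially removes the error. Below it, every local rule has an error of at least the same order as plain sums.

Several questions remain. We have not determined the best constant in Theorem~\ref{thm:lower}, the behavior inside the polylogarithmic windows around the jumps, or the numerical conditioning of batch decoding. Our lower bound also relies on locality. We do not know whether the same staircase holds when the coefficients may depend on the whole placement.

\appendices

\section{Proof of Main Results}

We begin with the batched SBC, whose analysis reduces to finding a matching.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Let $(n,\pi)=(s,p^m)$ if $sp^m\ge kq^m$, and $(n,\pi)=(k,q^m)$ otherwise. Put $\lambda=\rho n\pi$ and $y=c\rho\Lambda(m)\ge\ln(2+d)$. Since $n\pi\ge\Lambda(m)/2$, we have
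$$\rho n\ge\lambda\ge256y/\eta^2\ge8/\eta.$$
The condition $\rho m>1$ forces $m\ge2$. As $n\pi\ge1$, it follows that $n\le n^2\pi\le(n\pi^{1/m})^2\le d^2$.

Fix a zone, and let $R$ be the number of its nodes in $T$. The Chernoff bound, which is valid for sampling without replacement \cite{hoeffding}, gives $R\ge(1-\eta/8)\rho n$ except with probability $e^{-\eta^2\rho n/128}\le e^{-2y}$. Condition on such a $T$. The number $h$ of batches in the zone satisfies
$$h\le\frac{\rho n}{1+\eta}+1\le\Big(1-\frac{3\eta}{8}\Big)\rho n,$$
so $R-h\ge\eta\rho n/4$.

Join a batch $B$ to a responding node $j$ of the zone if $B\subseteq N_j$. These edges are independent, and each has probability at least $\pi$. If no matching covers the batches, then by Hall's theorem some $a\ge1$ batches have all their neighbors among some $a-1$ nodes. This has probability at most
$$\sum_{a=1}^hn^{2a}(1-\pi)^{a(R-h)}\le\sum_{a\ge1}\big(d^4e^{-\eta\lambda/4}\big)^a\le2e^{-3y}.$$
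If a matching does cover the batches, some $h\times h$ minor of $(c_{B,j})$ is a nonzero polynomial in the Gaussian coefficients. The system is then solvable almost surely.

Thus each zone fails with probability at most $e^{-2y}+2e^{-3y}\le e^{-y}$, and $\EE\err(\vv)\le ke^{-y}$. Since $\err(\vv)$ is an integer, the same bound holds for $\PP(\err(\vv)\ne0)$.
\end{IEEEproof}

We turn to the lower bound. The {\it coherence} of a subspace $U\subseteq\RR^k$ is the largest diagonal entry of the orthogonal projection onto $U$. It is at most $\theta$ if and only if $x_i^2\le\theta\|\vx\|^2$ for all $\vx\in U$ and all $i$. Write $\vw\circ W=\{\vw\circ\vx:\vx\in W\}$. Parts 1 and 2 of the next lemma are due to Cohen et al.\ \cite[Lemma 1]{cohen}. We also need the weights to be monotone in the subspace.

\begin{lemma}\label{lem:weights}
Let $\theta>0$. One can assign a vector $\vw(W)\in[0,1]^k$ to each subspace $W\subseteq\RR^k$ so that:
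\begin{enumerate}
\item $\vw(W)\circ W$ has coherence at most $\theta$;
\item at most $\dim(W)/\theta$ entries of $\vw(W)$ differ from $1$;
\item if $W'\subseteq W$, then $\vw(W')\ge\vw(W)$ entrywise.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $F(W)$ consist of all $\vw\in[0,1]^k$ such that $w_i^2x_i^2\le\theta\sum_lw_l^2x_l^2$ for all $\vx\in W$ and all $i$. This set is nonempty, compact, and closed under entrywise maxima. It therefore has a greatest element, which we call $\vw(W)$. Part 1 holds by definition. By \cite[Lemma 1]{cohen}, some element of $F(W)$ has at most $\dim(W)/\theta$ entries different from $1$, which gives part 2. Part 3 holds because $F(W)\subseteq F(W')$.
\end{IEEEproof}

We will use the following forms of the matrix Chernoff bound.

\begin{lemma}\label{lem:chernoff}
Let $\vz_i\in\RR^n$ satisfy $\|\vz_i\|^2\le L$, let $\xi_i$ be independent Bernoulli variables with means $\pi_i$, and let $\mB=\sum_i\xi_i\vz_i\vz_i^T$.
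\begin{enumerate}
\item For $t>0$ and $\psi_i=L^{-1}\ln(1-\pi_i+\pi_ie^{tL})$,
$$\EE\tr e^{t\mB}\le\tr\exp\Big(\sum_i\psi_i\vz_i\vz_i^T\Big).$$
\item For $u\ge1$,
$$\PP\big(\|\mB\|\ge2\|\EE\mB\|+uL\big)\le4e^{-u}\sum_i\pi_i .$$
\item If $\EE\mB=\delta\mI$, then $\PP(\lambda_{\min}(\mB)\le\delta/2)\le ne^{-\delta/(8L)}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By \cite[Lemma 3.4]{tropp},
$$\EE\tr e^{t\mB}\le\tr\exp\Big(\sum_i\log\EE e^{t\xi_i\vz_i\vz_i^T}\Big).$$
The $i$th logarithm is the projection onto $\vz_i$ multiplied by $\ln(1-\pi_i+\pi_ie^{t\|\vz_i\|^2})$. This factor is convex in $\|\vz_i\|^2$ and vanishes at $0$, so it is at most $\psi_i\|\vz_i\|^2$. Part 1 follows because $\tr\exp$ is monotone.

For part 2, take $t=1/L$, so that $\psi_i\le2\pi_i/L$. Using $e^x-1\le xe^x$ and $\tr\EE\mB\le L\sum_i\pi_i$, we get
$$\EE\tr(e^{\mB/L}-\mI)\le2e^{2\|\EE\mB\|/L}\sum_i\pi_i .$$
The trace is nonnegative, and on the event in question it is at least $\frac12e^{2\|\EE\mB\|/L+u}$. Markov's inequality gives part 2. Part 3 is the lower matrix Chernoff bound \cite[Theorem 1.1]{tropp}.
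\end{IEEEproof}

The next lemma bounds a random submatrix of a matrix with small entries. It follows the decoupling method of \cite{bt,tropp08}. We give the proof because we need logarithms of $d$ in place of logarithms of $k$.

\begin{lemma}\label{lem:small}
Fix $\delta>0$, let $d\to\infty$, and write $\ell=\ln d$. Let $\mA$ be a symmetric $k\times k$ matrix with zero diagonal, entries of absolute value at most $\ell^{-2}$, columns of norm at most $1$, and $\|\mA\|\le3\ell^2$. Let $J$ contain each $i$ independently with probability $\pi_i\le2\ell^{-3}$, where $\sum_i\pi_i\le2d$. Then
$$\PP(\|\mA_{J,J}\|>\delta)=O(d^{-5}).$$
\end{lemma}

\begin{IEEEproof}
Fix $I\subseteq[k]$. The sets $J_1=J\cap I$ and $J_2=J\setminus I$ are independent. We apply part 2 of Lemma~\ref{lem:chernoff} with $u=8\ell$, so that each application fails with probability at most $8d^{-7}$.

Applied to the columns of $\mA$ with $L=1$, it gives
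$$\|\mA_{[k],J_2}\|^2\le4\ell^{-3}\|\mA\|^2+8\ell\le44\ell .$$
Applied to the entries of a fixed row $i$ with $L=\ell^{-4}$, it gives $\|\mA_{\{i\},J_2}\|^2\le12\ell^{-3}$. Call $i$ {\it light} if this inequality holds. Lightness depends only on $J_2$, so all $i\in J_1$ are light except with probability $16d^{-6}$. Finally, condition on $J_2$ and apply the bound to the light rows of $\mA_{I,J_2}$ with $L=12\ell^{-3}$. We conclude that, except with probability $O(d^{-6})$,
\begin{equation}\label{eq:decoupled}
\|\mA_{J_1,J_2}\|^2\le4\ell^{-3}\cdot44\ell+96\ell^{-2}\le(17/\ell)^2 .
\end{equation}

Now choose $I$ uniformly at random. Since the diagonal is zero, $\mA_{J,J}=4\EE_I\mA_{J_1,J_2}$ after padding with zeros. Hence
$$\|\mA_{J,J}\|\le68/\ell+12\ell^2\,\PP_I\big(\text{\eqref{eq:decoupled} fails}\big).$$
The last probability has expectation $O(d^{-6})$ over $J$, and Markov's inequality completes the proof.
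\end{IEEEproof}

From here through the proof of Theorem~\ref{thm:lower}, we assume its hypotheses and set
$$\mu=(1+\eta/2)m.$$
We first show that a subspace of coherence $1/\mu$ rarely has a vector that is concentrated on a random set slightly larger than $N_j$.

\begin{lemma}\label{lem:eigen}
There is a constant $\delta\in(0,1/2]$, with $p\le1-\delta$ for large $d$, such that the following holds. Let $\mP$ be the projection onto a subspace of coherence at most $1/\mu$. Fix $j$, and let $J$ contain each $i$ independently with probability $\pi_i=p_{ij}/(1-\delta)$. Let $b$ be the number of eigenvalues of $\mP_{J,J}$ that exceed $1-\delta$. Then $\EE b=o(1/\ln d)$, uniformly in $\mP$ and $j$.
\end{lemma}

\begin{IEEEproof}
We treat the two hypotheses of Theorem~\ref{thm:lower} separately.

{\it Case (a).} Take $\delta=\eta/6$ and write $\ell=\ln d$. Since $p^{m+1}\le\Lambda(m+1)\le\ell^{-4m-2}$, we have $p\le\ell^{-3}$. Form a graph on $[k]$ by joining $i\ne l$ when $|\mP_{i,l}|>\ell^{-2}$. The rows of $\mP$ have norm at most $1$, so all degrees are at most $\ell^4$.

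Write $\mP=\mQ+\mA$, where $\mQ$ keeps the diagonal and the entries on edges. Every row of $\mQ$ has absolute sum at most $1+\ell^2$, so $\|\mA\|\le2+\ell^2\le3\ell^2$. By Lemma~\ref{lem:small}, the event $\|\mA_{J,J}\|>\delta$ has probability $O(d^{-5})$. Since $b\le|J|$ and $\EE|J|^2=O(d^2)$, the Cauchy--Schwarz inequality shows that this event contributes $O(1/d)$ to $\EE b$.

Outside this event, Weyl's inequality bounds $b$ by the number of eigenvalues of $\mQ_{J,J}$ above $1-2\delta$. This matrix is block diagonal, with one block for each component of the graph induced on $J$. Its entries have absolute value at most $1/\mu$, since $\mP_{i,l}^2\le\mP_{i,i}\mP_{l,l}$. A component with at most $m$ vertices therefore gives a block of norm at most $m/\mu\le1-2\delta$. Thus $b$ is at most the number of vertices in larger components. This is at most $m+1$ times the number of connected sets $S\subseteq J$ of size $m+1$.

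Each vertex lies in at most $m!\,\ell^{4m}$ connected sets of size $m+1$. Summing over all such sets and using the AM--GM inequality,
\begin{align*}
(m+1)\sum_S\prod_{i\in S}\pi_i&\le\sum_S\sum_{i\in S}\pi_i^{m+1}\\
&\le m!\,\ell^{4m}2^{m+1}\Lambda(m+1).
\end{align*}
Hence $\EE b=O(\ell^{-2})$.

{\it Case (b).} By \eqref{eq:lambda}, there is a constant $C_0\ge1$ such that $\mu\le C_0\ln s$ and $d\le s^{C_0}$. For large $M$ we have $\mu\ge(1+\eta/3)M$, and so $\Lambda(\mu)\le s^{-\eta/3}$. Set
$$K=12C_0/\eta,\qquad\alpha=2\big(C_0+2+C_0\ln(1+K)\big).$$
Choose a constant $\delta\le\min\{1/2,1-p\}$ with $0<(2C_0+\alpha)\delta\le\eta/12$.

Let $\vz_1,\ldots,\vz_k$ be the rows of a matrix whose columns are an orthonormal basis of the subspace. Then $\sum_i\vz_i\vz_i^T=\mI$ and $\|\vz_i\|^2\le1/\mu$. The matrix $\mB=\sum_{i\in J}\vz_i\vz_i^T$ has the same nonzero eigenvalues as $\mP_{J,J}$. Apply part 1 of Lemma~\ref{lem:chernoff} with $L=1/\mu$ and $t=\alpha\ln s$.

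If $\vu$ is a unit eigenvector of $\sum_i\psi_i\vz_i\vz_i^T$, its eigenvalue is the average of the $\psi_i$ with weights $\langle\vz_i,\vu\rangle^2$. Applying Jensen's inequality and summing over an orthonormal eigenbasis gives
\begin{align*}
(e^{(1-\delta)t}-1)\,\EE b&\le\EE\tr(e^{t\mB}-\mI)\\
&\le\sum_i\|\vz_i\|^2(e^{\psi_i}-1)\\
&\le\sum_i\big((1+\pi_ie^{t/\mu})^\mu-1\big).
\end{align*}
For every $z\ge0$,
$$(1+z)^\mu-1\le(1+1/K)^\mu z^\mu+(1+K)^\mu z .$$
Indeed, the first term suffices when $z\ge K$, and by convexity the second suffices when $z\le K$. The last sum is therefore at most
$$\Big(\frac{1+1/K}{1-\delta}\Big)^{\mu}s^\alpha\Lambda(\mu)+2d\,s^{\alpha/\mu}(1+K)^\mu .$$
For large $d$, we have $\mu\ge\alpha$ and $e^{(1-\delta)t}-1\ge s^{(1-\delta)\alpha}/2$. Using $1/(1-\delta)\le e^{2\delta}$, we obtain
\begin{align*}
\EE b&\le2s^{C_0/K+(2C_0+\alpha)\delta-\eta/3}\\
&\qquad+4s^{C_0+1+C_0\ln(1+K)-\alpha/2}\\
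&\le2s^{-\eta/6}+4s^{-1}.
\end{align*}
This is $o(1/\ln d)$ because $d\le s^{C_0}$.
\end{IEEEproof}

We cannot simply ignore the nodes with $b>0$, since the decoder may give them very large weights. The next lemma confines their effect to a few tasks. For a subspace $U$ and a set $N$, let $X(U,N)$ be a smallest set $X\subseteq[k]$ such that
\begin{equation}\label{eq:restricted}
\|\vg_{[k]\setminus X}\|\le\frac5\delta\dist(\vg,U)\quad\text{whenever }\supp\vg\subseteq N,
\end{equation}
with ties broken lexicographically. Here $\delta$ is the constant of Lemma~\ref{lem:eigen}. Note that $X=N$ always satisfies \eqref{eq:restricted}.

\begin{lemma}\label{lem:exceptional}
Uniformly over $j$ and over fixed subspaces $U$ of coherence at most $1/\mu$, we have $\EE|X(U,N_j)|=o(1)$.
\end{lemma}

\begin{IEEEproof}
Generate $N_j$ as $J\setminus Y$, where $J$ is as in Lemma~\ref{lem:eigen} and $Y$ is an independent set containing each $i$ independently with probability $\delta$. Condition on $J$, and diagonalize the quadratic form $\vx\mapsto\|\vx_J\|^2$ on $U$. Let $U_1$ be spanned by the eigenvectors with eigenvalues above $1-\delta$, and let $U_0$ be spanned by the others. Then $\dim U_1=b$. Writing $\vx\in U$ as $\vx^0+\vx^1$ with $\vx^0\in U_0$ and $\vx^1\in U_1$, we have
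\begin{equation}\label{eq:good}
\|\vx_{[k]\setminus J}\|^2\ge\delta\|\vx^0\|^2 .
\end{equation}

Apply Lemma~\ref{lem:weights} to $U_1$ with $\theta=\delta/(24\ln d)$. This gives weights $\vw$ that equal $1$ outside a set $X_0$ of size at most $24b\ln d/\delta$. Apply part 3 of Lemma~\ref{lem:chernoff} to the rows of an orthonormal basis of $\vw\circ U_1$, selected by $Y$. Except with probability $bd^{-3}$, every $\vx^1\in U_1$ satisfies
\begin{equation}\label{eq:bad}
\|\vx^1_Y\|^2\ge\|(\vw\circ\vx^1)_Y\|^2\ge\tfrac\delta2\|\vw\circ\vx^1\|^2\ge\tfrac\delta2\|\vx^1_{[k]\setminus X_0}\|^2 .
\end{equation}
(This holds trivially if $\vw\circ U_1=\{\mathbf 0\}$.)

We claim that $X_0$ satisfies \eqref{eq:restricted} whenever \eqref{eq:bad} holds. Let $\vg$ be supported in $N_j$, let $\vx$ be its projection onto $U$, and let $a=\|\vg-\vx\|$. The vector $\vg$ vanishes outside $J$ and on $Y$, so $\|\vx_{[k]\setminus J}\|\le a$ and $\|\vx_Y\|\le a$. By \eqref{eq:good}, $\|\vx^0\|\le a/\sqrt\delta$, and hence $\|\vx^1_Y\|\le2a/\sqrt\delta$. By \eqref{eq:bad}, $\|\vx^1_{[k]\setminus X_0}\|\le3a/\delta$. Therefore
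$$\|\vg_{[k]\setminus X_0}\|\le a+a/\sqrt\delta+3a/\delta\le5a/\delta,$$
which proves the claim.

When \eqref{eq:bad} fails, we use $|X(U,N_j)|\le|J|$. Since $b\le|J|$, Lemma~\ref{lem:eigen} gives
$$\EE|X(U,N_j)|\le\frac{24\ln d}{\delta}\,\EE b+d^{-3}\EE|J|^2=o(1).$$
\end{IEEEproof}

We can now prove the main theorem. We start with slightly more than $r$ nodes and show that, as long as the error is small, removing a random node increases it noticeably.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Our estimates will be uniform over rules, so we may condition on $\omega$. Then $\vg_j$ is a function of $N_j$ alone. Put $E=k/(1+\rho d)$ and $\tau=xE$. We may assume $x\le\eta/20$, since otherwise the claim holds for any $C\ge20/\eta$.

Order the nodes uniformly at random, let $T_n$ be the first $n$ of them, and let $e_n=\err(T_n)$. The sequence $e_n$ is nonincreasing, and we must bound $\PP(e_r\le\tau)$. Let $r'=r+\lceil\eta r/4\rceil$. Then $r'\le2r$, and $r'\le k$ for large $k$. Fix $n$ with $r<n\le r'$.

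{\it Step 1: A large set of tasks on which all columns are controlled.}
Let $W$ be the span of $\ones$ and the columns indexed by $T_n$. For $j\in T_n$, let $V_j$ be the span of the columns indexed by $T_n\setminus\{j\}$, and let $W_j$ be the span of $V_j$ and $\ones$. Apply Lemma~\ref{lem:weights} with $\theta=1/\mu$, and let $H_0$ be the set of coordinates where $\vw(W)$ equals $1$. Since $mr\le(1-\eta)k$,
\begin{align*}
k-|H_0|&\le\mu(n+1)\le(1+\tfrac\eta2)m\big((1+\tfrac\eta4)r+2\big)\\
&\le(1-\eta/4)k+3m .
\end{align*}
In both cases of the theorem, $m=O(\ln d)=o(k)$.

Let $\vw^j=\vw(W_j)$ and $X_j=X(\vw^j\circ W_j,N_j)$. Given $T_n$, the subspace $\vw^j\circ W_j$ is independent of $N_j$. This is the only place where we use locality. By Lemma~\ref{lem:exceptional}, $\EE\sum_{j\in T_n}|X_j|=o(k)$. Also, $\sum_{j\in T_n}|N_j|$ has mean $nd\le2\rho dk$ and variance at most its mean. By the inequalities of Markov and Chebyshev, the event $\mcA_n$ that
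$$\sum_{j\in T_n}|X_j|\le\frac{\eta k}{40}\quad\text{and}\quad\sum_{j\in T_n}|N_j|\le4k(1+\rho d)$$
has probability $1-o(1)$, uniformly in $n$.

On $\mcA_n$, the set $H=H_0\setminus\bigcup_jX_j$ has size at least $\eta k/5$ for large $k$. Since $W_j\subseteq W$, part 3 of Lemma~\ref{lem:weights} shows that $\vw^j$ equals $1$ on $H$. Apply \eqref{eq:restricted} to $\vw^j\circ\vg_j$. Multiplication by $\vw^j$ does not increase distances, so
\begin{equation}\label{eq:column}
\|(\vg_j)_H\|\le\frac5\delta\dist(\vg_j,W_j)\quad\text{for all }j\in T_n .
\end{equation}

{\it Step 2: The cost of removing one node.}
Let $\vv$ be an optimal decoding vector for $T_n$, and let $\Delta_j=\err(T_n\setminus\{j\})-e_n$. The residual $\ones-\mG\vv$ is orthogonal to every column indexed by $T_n$. Hence
$$\Delta_j=\dist(\mG\vv,V_j)^2=v_j^2\dist(\vg_j,V_j)^2 .$$
Moreover, $V_j\subseteq W_j$, and $v_j\vg_j$ differs from $\mG\vv-\ones$ by an element of $W_j$. Therefore
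\begin{equation}\label{eq:loo}
v_j^2\dist(\vg_j,W_j)^2\le\min\{\Delta_j,e_n\}.
\end{equation}

Suppose that $\mcA_n$ holds and $e_n\le\tau$. Then $e_n\le\eta k/20\le|H|/4$, so
$$\sum_{i\in H}(\mG\vv)_i\ge|H|-\sqrt{|H|e_n}\ge\frac{\eta k}{10}.$$
On the other hand, the Cauchy--Schwarz inequality, \eqref{eq:column} and \eqref{eq:loo} give
\begin{align*}
\Big(\sum_{i\in H}(\mG\vv)_i\Big)^2&\le\Big(\sum_{j\in T_n}|v_j|\sqrt{|N_j|}\,\|(\vg_j)_H\|\Big)^2\\
&\le\frac{100k(1+\rho d)}{\delta^2}\sum_{j\in T_n}\min\{\Delta_j,e_n\}.
\end{align*}
With $\kappa=(\eta\delta/100)^2$, we conclude that
\begin{equation}\label{eq:drift}
\sum_{j\in T_n}\min\{\Delta_j,e_n\}\ge\kappa E .
\end{equation}

{\it Step 3: Adding up the costs.}
Let $\varphi(z)=\min\{z,2\tau\}$. The increment $\varphi(e_n+\Delta_j)-\varphi(e_n)$ is always nonnegative, and it is at least $\min\{\Delta_j,e_n\}$ when $e_n\le\tau$. Given $T_n$ and the placement, $T_{n-1}$ is obtained by removing a uniformly random element of $T_n$. By \eqref{eq:drift} and $e_n\le e_r$,
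\begin{align*}
\EE\varphi(e_{n-1})-\EE\varphi(e_n)&\ge\frac{\kappa E}{2r}\,\PP(\mcA_n\text{ and }e_n\le\tau)\\
&\ge\frac{\kappa E}{2r}\big(\PP(e_r\le\tau)-o(1)\big).
\end{align*}
Sum over the $\lceil\eta r/4\rceil$ values of $n$. The left side telescopes to at most $2\tau=2xE$. Therefore
$$\PP(e_r\le\tau)\le\frac{16x}{\eta\kappa}+o(1).$$
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:main}]
If $M$ has a finite limit, then $m=\lfloor M\rfloor$ is eventually constant. By \eqref{eq:lambda} and $d\le s^{O(1)}$, we have $\Lambda(m)\ge d^{\Omega(1)}$ and $\Lambda(m+1)\le d^{-\Omega(1)}$. Part 1 follows from Theorem~\ref{thm:upper}. Part 2 follows from Theorem~\ref{thm:lower}(a) and \eqref{eq:plain}.

If $M\to\infty$, part 2 follows from Theorem~\ref{thm:lower}(b) and \eqref{eq:plain}. For part 1, take batch size $m'=\lceil M/(1+\eta/2)\rceil$, so that $\rho m'\ge1+\eta/3$. By \eqref{eq:lambda}, $\Lambda(m')\ge d^{\Omega(1)}$ and $\rho\ge1/M=\Omega(1/\ln d)$. Now apply Theorem~\ref{thm:upper} with $\eta/3$ in place of $\eta$.
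\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:bgc}]
Here $\Lambda(m)=k(d/k)^m$ and $\rho(m-1)<1<\rho m$. In the first case, $\Lambda(m)\ge C_\rho^m\ln k$, and Theorem~\ref{thm:upper} applies. In the second, $\Lambda(m)\le(\ln k)^{-4m}$, and Theorem~\ref{thm:lower}(a) applies with $m-1$ in place of $m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:detect}]
Write $\Lambda=\Lambda(m)$. Since $q\le d/k$, we have $kq^m\le1$. Hence $sp^m\ge\Lambda-1$, which implies $s\to\infty$ and $(q/p)^m\le1/(\Lambda-1)\to0$.

For each set of $m$ nodes, count the tasks held by all of them. This count is a sum of independent Bernoulli variables. Its mean is $\Lambda$ if the nodes lie in one block. Otherwise its mean is at most
$$msp^{m-1}q+kq^m\le m\Lambda q/p+1=o(\Lambda).$$
Accept the set if the count is at least $\Lambda/2$. By the Chernoff bound, with probability at least $1-k^me^{-\Lambda/8}=1-o(1)$, the accepted sets are exactly those contained in a block. Two nodes then share a block if and only if they lie in a common accepted set. Computing all the counts takes time $O(k^{m+1})$.
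\end{IEEEproof}

\end{document}
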